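# Randomized Group Testing on General Set-Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In generalized group testing, the contaminated set is an unknown edge of a known hypergraph with $m$ edges of size at most $d$. Gonen, Langberg and Sprintson showed that $O(d\log m)$ non-adaptive tests identify it, a factor $d$ above the information-theoretic bound. In traditional group testing this factor disappears once a small probability of error is allowed. We ask whether the same holds for general set-systems, and show that it does not.

For $d\to\infty$, $m\ge d^4$ and slowly vanishing error, we determine the worst-case number of tests up to a factor $1+o(1)$. It is $\frac e2\,d\log_d m$ when $\log_d m\ge1.61\ln\ln d$, and $d\ln\ln d/\ln^22$ when $\log_d m\le1.44\ln\ln d$, with an explicit formula in between. For hypergraphs of distance $\beta$ with $m\ge(d/\beta)^4$, we show that constant error requires, and is achieved by,
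$$\Theta\left(\frac{d\log m}{\beta\log(2d/\beta)}+d\log\Big(1+\frac{\log m}{\beta}\Big)\right)$$
tests in the worst case. Both upper bounds come with polynomial-time decoders.

## I. Introduction

A group test on a set of items reports whether the set contains a contaminated item. In the traditional problem, any $d$ out of $n$ items may be contaminated. Gonen, Langberg and Sprintson [1] studied a *generalized* problem, in which the contaminated set is an edge of a given hypergraph $H=(V,E)$. If edges have size at most $d$, then $O(d\log|E|)$ non-adaptive tests suffice. The bound improves to $O(\frac d\beta\log|E|)$ when the edges are at distance at least $\beta$ from each other.

The information-theoretic lower bound is only $\log_2|E|$. In the traditional setting, the extra factor is the cost of being correct on all inputs at once. Random tests that may fail with small probability on each input need only $O(d\log n)$ tests [2], which is $O(\log|E|)$ for $d\le n^{1-\Omega(1)}$. We therefore ask: *for general set-systems, how much of the factor $d/\beta$ remains when a small probability of error is allowed?*

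**Contribution.** Almost all of it remains. Write $m$ for the number of edges. Allowing errors saves a factor of order at most $\log(2d/\beta)$ over the bound of [1], and only a constant factor when $\log m\le\beta$.

With no assumption on the distance, we find the worst-case number of tests including its leading constant (Theorems 1 and 2). Its order is $d\log m/\log d+d\log\log d$. For every distance $\beta$, we find it up to an absolute constant (Theorems 3 and 4). Theorem 3 also recovers an edge of an arbitrary hypergraph with fewer than $\beta$ misclassified items.

The obstruction is that the designer of the tests does not know the bulk of the contaminated set. Even a decoder that knows all but one contaminated item can use only the tests that avoid the known items. Such tests must be sparse. About one test in $d$ is then both usable and positive, and it reveals about $\log d$ bits about the last item. In the traditional setting one item carries a $1/d$ fraction of the information. In a general set-system it can carry half.

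**Related works.** Vorobyev [3] and De Bonis [4], [5] continued the zero-error study of [1], in particular for adaptive and few-stage algorithms. Disjunct matrices for arbitrary candidate hypergraphs appear earlier in [6].

Two works that allow errors are closest to ours. Lau, Scarlett and Sun [7] show that $O(\log m)$ tests suffice for approximate recovery with a constant fraction of errors, which corresponds to $\beta=\Theta(d)$. Nikpey, Sarkar and Saeedi Bidokhti [8] allow an arbitrary prior on $E$. For the uniform prior, their scheme uses $O(d\log m+d\log|V|)$ preplanned tests and an adaptive stopping rule. For the traditional problem with $d=n^\theta$, the sharp small-error threshold is due to Coja-Oghlan et al. [9].

We borrow several tools. The information that a test gives about one item, given the others, is computed in [10]. Designs with a fixed number of tests per item are analysed in [11], [13]. Correlation inequalities are used to count hidden items in [11], [12], and counting bounds for such items arise in two-stage testing [14]. Grouping the vertices of a hypergraph by degree is used in [1], [3].

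## II. Problem Formulation

The *rank* of $H=(V,E)$ is the largest size of an edge. Following [1], its *distance* is the minimum of $\max\{|A\setminus B|,|B\setminus A|\}$ over distinct $A,B\in E$. We denote the contaminated edge by $S$. A test $T\subseteq V$ is positive if $T\cap S\ne\emptyset$. An edge is *consistent* with a family of tests if it gives the same outcomes as $S$.

**Definition 1 (randomized generalized group testing).** A *$\delta$-error scheme* for $H$ consists of a random family $\mathcal T$ of $t$ tests, and a decoder that sees $\mathcal T$ and the outcomes. Both may depend on $H$. For every fixed $S\in E$, the decoder must output $S$ with probability at least $1-\delta$.

**Definition 2 (worst-case number of tests).** $R_\delta(d,m,\beta)$ is the least $t$ such that every hypergraph with rank at most $d$, at most $m$ edges and distance at least $\beta$ has a $\delta$-error scheme with $t$ tests. We write $R_\delta(d,m)$ when $\beta=1$.

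Besides the Chernoff and Hoeffding bounds, we use two facts about independent Bernoulli($p$) variables. Increasing events are positively correlated (Harris). If flipping the $i$th variable changes $f$ by at most $c_i$, then $\operatorname{Var}f\le p\sum_ic_i^2$ (Efron–Stein).

### A. Prior upper and lower bounds

A *Bernoulli test* for rank $d$ contains each vertex independently with probability $1/(4d)$. We use the upper bound of [1] in the following form; see also [4, Theorem 2].

**Claim 1.** *Let $H$ have rank at most $d$ and at most $m$ edges, and let $k>0$. Take $\lceil(8d/k)\ln(m/\delta)\rceil$ independent Bernoulli tests. With probability at least $1-\delta$, every consistent edge $F$ satisfies $|F\triangle S|<k$.*

**Proof:** For every $v\in F\cup S$,
$$\Pr[T\cap(F\cup S)=\{v\}]\ge\tfrac1{4d}\big(1-\tfrac1{4d}\big)^{2d}\ge\tfrac1{8d}.\tag{1}$$
These events are disjoint, and for $v\in F\triangle S$ they separate $F$ from $S$. So an edge with $|F\triangle S|\ge k$ is consistent with probability at most $\delta/m$. ∎

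The table compares our results for small constant $\delta$ with the best previous bounds that we know of. The quantities $\Psi$ and $\Phi$ are defined in (2) and (7).

| | Previous | This work |
|---|---|---|
| Upper bound | $O(d\log m)$ | $(1+o(1))\,d\Psi$ |
| Lower bound | $\Omega(\log m+d)$ | $(1-2\delta-o(1))\,d\Psi$ |
| Upper bound, distance $\beta$ | $O(\frac d\beta\log m)$ | $O(\Phi)$ |
| Lower bound, distance $\beta$ | $\Omega(\log m)$ | $\Omega(\Phi)$ |

## III. Randomized Non-adaptive Generalized Group Testing

In this section $d\to\infty$, and all estimates are uniform over $m\ge d^4$. Put
$$K=\log_dm,\qquad\Lambda=\ln\ln d,\qquad a(\nu)=\nu e^{-\nu},\qquad b(\nu)=\nu\ln\frac1{1-e^{-\nu}},$$
with $b(0)=0$, and define
$$\Psi=\min_{\ln2\le\nu\le1}\ \max\left\{\frac{K}{2a(\nu)},\ \frac{\Lambda}{b(\nu)}\right\}.\tag{2}$$

Informally, $\nu$ is the expected number of contaminated items in a test. The first term is the cost of finding one item among $\sqrt m$ candidates. The second is the cost of deciding the status of about $\ln d$ optional items. Both tasks must be carried out in the presence of about $d$ other contaminated items.

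**Claim 2.** *We have $a\le a(1)=1/e$ and $b\le b(\ln2)=\ln^22$. For any $\nu_1,\dots,\nu_t\ge0$ there is $\nu\in[\ln2,1]$ with $\sum_ia(\nu_i)\le t\,a(\nu)$ and $\sum_ib(\nu_i)\le t\,b(\nu)$.*

**Proof:** Both $a$ and $b(\nu)=\sum_{j\ge1}\nu e^{-j\nu}/j$ decrease on $[1,\infty)$. Both are concave on $[0,1]$, since
$$a''=(\nu-2)e^{-\nu},\qquad b''=\frac{e^\nu\big(\nu-2(1-e^{-\nu})\big)}{(e^\nu-1)^2}.$$
Also $a'(1)=b'(\ln2)=0$, which gives the first assertion. For the second, replace each $\nu_i$ by $\min\{\nu_i,1\}$, apply Jensen's inequality, and raise the mean to $\ln2$ if it is smaller. ∎

Substituting $\nu=1$ and $\nu=\ln2$ in (2) now gives
$$\Psi=\frac{eK}2\ \text{ if }K\ge1.61\Lambda,\qquad\Psi=\frac{\Lambda}{\ln^22}\ \text{ if }K\le1.44\Lambda.\tag{3}$$
In all cases $\Psi=\Theta(K+\Lambda)$.

### A. The upper bound

A negligible number of tests yields an edge $F$ close to $S$. The decoder then finds the vertices of $S\setminus F$ one at a time, and demands more evidence for less likely vertices. Only a bounded number of these vertices can be very unlikely, so only they need an almost average number of informative tests.

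**Theorem 1.** *Every hypergraph with rank at most $d$ and at most $m$ edges has an $o(1)$-error scheme with $(1+o(1))\,d\Psi$ tests. The scheme runs in time polynomial in $|V|$ and $m$.*

**Proof:** Fix $\varepsilon\in(0,1)$. It suffices to achieve error $o(1)$ with $(1+\varepsilon+o(1))d\Psi$ tests. Let $\nu$ attain the minimum in (2), and set
$$k=\lceil\Lambda\ln d\rceil,\qquad q=\lceil d/\nu\rceil,\qquad\Delta=\lceil(1+\varepsilon)\nu\Psi\rceil.$$
By (2),
$$\Delta e^{-\nu}\ge(1+\varepsilon)K/2,\qquad(1-e^{-\nu})^\Delta\le(\ln d)^{-1-\varepsilon}.\tag{4}$$
In particular, $\Delta\ge K$ and $\Delta\to\infty$. Let $L$ be the set of vertices that lie in at most $\sqrt m$ edges. Then $|V\setminus L|\le d\sqrt m$.

We use three independent families of tests, all chosen in advance.

- $\mathcal T_1$ is given by Claim 1, with accuracy $k$ and error $1/m$.
- $\mathcal T_2$ consists of subsets of $L$. It is given by Claim 1 for the set-system $\{A\cap L:A\in E,\ |A\cap L|\le2k\}$, with rank $2k$, accuracy $1$ and error $1/m$.
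- $\mathcal T_3$ has $\Delta$ independent *layers*. In each layer, every vertex independently joins one of $q$ *pools* uniformly at random. Every pool is tested.

Then $|\mathcal T_1|+|\mathcal T_2|=O(dK/\Lambda+kK\ln d)=o(d\Psi)$, and $|\mathcal T_3|=(1+\varepsilon+o(1))d\Psi$.

**Algorithm 1 (Decoder).**

1. Let $F$ be an edge consistent with $\mathcal T_1$. Call a pool *clean* if it is disjoint from $F$.
2. If $|F\cap L|\ge k$, let $W$ be the union of the edges that meet $F\cap L$. Otherwise, decode $S\cap L$ from $\mathcal T_2$, and let $W$ be its union with $V\setminus L$.
3. Set $B\leftarrow\emptyset$.
4. List the vertices $u\in W\setminus(F\cup B)$ in decreasing order of the number of edges containing $B\cup\{u\}$, breaking ties by a fixed order. The vertex in position $r$ is *certified* if it lies in at least
$$g(r)=(1+\varepsilon/2)\log_d(dr)$$
clean pools, and all its clean pools are positive. If some vertex is certified, add the first such vertex to $B$ and repeat this step.
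5. Output $B$ together with the vertices of $F$ that lie in no negative pool.

With probability $1-o(1)$, neither application of Claim 1 fails. Condition on such $\mathcal T_1$ and $\mathcal T_2$, so that $|F\triangle S|<k$. If $|F\cap L|\ge k$, then $S$ meets $F\cap L$. Otherwise $|S\cap L|<2k$, and $S\cap L$ is decoded correctly. In both cases
$$S\subseteq W,\qquad|W|\le d^2\sqrt m.$$

Order $S\setminus F$ as follows. Let $B_0=\emptyset$. For $i\le j=|S\setminus F|$, let $v_i$ be the first vertex of $S$ in the list for $B_{i-1}$, and let $B_i=B_{i-1}\cup\{v_i\}$. This sequence does not depend on $\mathcal T_3$. If the three events below hold, the algorithm passes through $B_0,\dots,B_j$ and outputs $S$. We show that each has probability $1-o(1)$.

*(a) No vertex outside $S$ is certified in the list of any $B_i$.* Let $u\notin S$ have position $r$, and expose the pools of the vertices of $F\cup\{u\}$. A clean pool of $u$ is positive only if a vertex of $S\setminus F$ joins it. This has probability at most $k/q\le d^{-1+\varepsilon/8}$, independently across layers. So $u$ is certified with probability at most
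$$d^{-(1-\varepsilon/8)g(r)}\le(dr)^{-1-\varepsilon/4}.$$
The sum over all $r$ and $i$ is $O(k/(\varepsilon d))=o(1)$.

*(b) Every $v_i$ is certified in the list of $B_{i-1}$.* Let $m_i\ge1$ be the number of edges containing $B_i$, and put $s_i=\log_d(m_{i-1}/m_i)\ge0$. Then $\sum_is_i\le K$.

Let $r_i$ be the position of $v_i$. The edge counts in the list sum to at most $dm_{i-1}$, and each of the first $r_i$ is at least $m_i$. Hence $r_i\le\min\{d^{1+s_i},|W|\}$, and
$$g(r_i)\le(1+\varepsilon/2)\min\{s_i,K/2\}+5.\tag{5}$$

All pools containing $v_i$ are positive. The number $X_i$ of clean ones stochastically dominates $\mathrm{Bin}(\Delta,\theta)$, where $\theta=(1-1/q)^d=e^{-\nu}+o(1)$. Let $h$ be the binary entropy in nats. By (4), for a small enough constant $\gamma=\gamma(\varepsilon)>0$ and large $d$,
$$\Pr[X_i\le\gamma\Delta]\le e^{h(\gamma)\Delta}(1-\theta)^{(1-\gamma)\Delta}\le(\ln d)^{-1-\varepsilon/2}=o(1/k).\tag{6}$$
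So, with probability $1-o(1)$, every $X_i$ exceeds $\gamma\Delta$. This suffices for all $i$ with $s_i\le\gamma K/3$, because (5) then gives $g(r_i)\le\gamma K/2+5\le\gamma\Delta$.

At most $3/\gamma$ indices remain. For each of them, (4) and (5) give
$$g(r_i)\le\frac{1+\varepsilon/2}{1+\varepsilon}\,\Delta e^{-\nu}+5.$$
Since $\Delta\to\infty$, Chebyshev's inequality gives $X_i\ge g(r_i)$ with probability $1-o(1)$.

*(c) Every vertex of $F\setminus S$ lies in a negative pool.* This fails with probability at most $k(1-\theta)^\Delta$, which is $o(1)$ by (6). ∎

### B. The lower bound

The hard hypergraph has many random cores of size about $d$. Each core is extended either by one arbitrary vertex or by a subset of about $\ln d$ optional vertices. There are so many cores that no family of tests can be tailored to them.

**Theorem 2.** *For every fixed $\delta\in(0,1/2)$, we have $R_\delta(d,m)\ge(1-2\delta-o(1))\,d\Psi$.*

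**Proof:** Fix $\varepsilon\in(2\delta,1)$, and set
$$t=\lfloor(1-\varepsilon)d\Psi\rfloor,\qquad n=\Big\lfloor\sqrt{\tfrac{m}{3t\ln d}}\Big\rfloor,\qquad p=\frac{d-d^{2/3}}n,\qquad\ell=\lfloor\ln d\rfloor.$$
We construct a hypergraph on $[n]$ for which $t$ tests do not suffice. Since $t=O(d(K+\Lambda))$, we have $\log_dn\ge(K-1)/2-o(K)$. In particular, $n\ge d^{1.4}$.

A random *block* is a pair $(C,U)$. The core $C$ contains each vertex independently with probability $p$, and $U$ is an independent uniform $\ell$-subset of $[n]$. The block is *proper* if $|C|\le d-\ell$ and $C\cap U=\emptyset$. This holds with probability $1-o(1)$.

For a family $\mathcal T$ of $t$ tests, let $N_1$ be the number of distinct outcome vectors of the sets $C\cup\{v\}$, $v\in[n]$. Let $N_2$ be the corresponding number for the sets $C\cup X$, $X\subseteq U$. The *loss* of a proper block is
$$(1-N_1/n)+(1-N_2/2^\ell)\in[0,2],$$
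and the loss of an improper block is $0$. We first show that every fixed $\mathcal T$ has expected loss at least $\varepsilon-o(1)$, uniformly in $\mathcal T$.

*Preparing the tests.* If $K\ge2\Lambda$, put $V'=[n]$.

Otherwise $t=O(d\Lambda)$. A test with $p|T|>2\ln d$ misses $C$ with probability at most $d^{-2}$. So, with probability $1-o(1)$, all such tests are positive on every set of the block. Replace them by empty tests, which changes the expected loss by $o(1)$. The average vertex now lies in $O(\Lambda\ln d)$ tests. Let $V'$ be the set of vertices in at most $d^{1/4}$ tests, so that $|V'|=(1-o(1))n$.

In both cases put $\nu_T=p|T\cap V'|$. At least one of the following holds:

- (A) $K\ge\Lambda$ and $\sum_Ta(\nu_T)\le(1-\varepsilon)dK/2$.
- (B) $K<2\Lambda$ and $\sum_Tb(\nu_T)\le(1-\varepsilon)d\Lambda$.

Indeed, (3) and the first assertion of Claim 2 give (A) when $K\ge2\Lambda$ and (B) when $K<\Lambda$. In between, use (2) and the second assertion of Claim 2.

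*Case (A).* Let $v$ be uniform in $[n]$, and let $Z$ count the tests that contain $v$ and miss $C$. Then
$$\mathbb E[Z\mathbf 1_{v\in V'}]\le\frac1n\sum_T|T\cap V'|e^{-\nu_T}=\frac1{pn}\sum_Ta(\nu_T)\le(1-\varepsilon+o(1))\frac K2.$$
Fix a small $\eta>0$ and let $w=(1-\eta)K/2$. By Markov's inequality, $\Pr[Z>w]\le\frac{1-\varepsilon}{1-\eta}+o(1)$.

Given $C$, the outcomes of $C\cup\{v\}$ are determined by the set of tests that $Z$ counts. Since $K\ge\Lambda\to\infty$, we have $t/w=O(d)$ and $n\ge d^{(1-o(1))K/2}$. So the vertices with $Z\le w$ produce at most
$$(et/w)^w\le d^{(1+o(1))w}=o(n)$$
outcome vectors. Thus $\mathbb E[N_1/n]\le\frac{1-\varepsilon}{1-\eta}+o(1)$. As $\eta$ is arbitrary, the expected loss is at least $\varepsilon-o(1)$.

*Case (B).* Call $v\in V'$ *hidden* if every test containing it meets $C\cap V'$. Let $\rho n$ be the number of hidden vertices. By Harris's inequality, $v$ is hidden with probability at least $\prod_{T\ni v}(1-e^{-\nu_T})$. The AM–GM inequality over $V'$ gives
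$$\mathbb E\rho\ge\frac{|V'|}n\exp\Big(-\frac1{p|V'|}\sum_Tb(\nu_T)\Big)\ge(\ln d)^{-1+\varepsilon-o(1)}.$$

Changing whether a vertex $u$ belongs to $C$ has no effect on $\rho$ if $u\notin V'$. If $u\in V'$, it affects only the vertices that share a test with $u$, and there are at most $2d^{1/4}\ln d/p$ of these. So $\rho$ changes by $O(d^{-3/4}\ln d)$, and the Efron–Stein inequality gives $\operatorname{Var}\rho=O(d^{-1/2}\ln^2d)$.

Hence $\rho\ge(\ln d)^{-1+\varepsilon/2}$ with probability $1-o(1)$. Given such a core, the number $Y$ of hidden vertices in $U$ is hypergeometric with mean $\ell\rho\to\infty$. So $Y\to\infty$ in probability. Hidden vertices do not affect the outcomes of $C\cup X$, so $N_2\le2^{\ell-Y}$. The expected loss is therefore at least $1-o(1)$.

*The hypergraph.* Draw $M=\lceil tn\ln d\rceil$ independent blocks. By Hoeffding's inequality, the average loss of a fixed $\mathcal T$ falls more than $2/\sqrt{\ln d}$ below its mean with probability at most $e^{-2tn}$. There are at most $2^{tn}$ families $\mathcal T$. So for some choice of blocks, every $\mathcal T$ has average loss at least $\varepsilon-o(1)$.

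Let $E$ consist of the sets $C\cup\{v\}$ and $C\cup X$ of the proper blocks. Its rank is at most $d$, and $|E|\le M(n+2^\ell)\le2Mn\le m$.

A fixed decoder is correct on at most one edge per outcome vector. On a proper block, it errs on $C\cup\{v\}$ for at least a fraction $1-(N_1+d)/n$ of the vertices $v$. It errs on $C\cup X$ for at least a fraction $1-N_2/2^\ell$ of the sets $X$. Add these two fractions, and average over the blocks and over the randomness of a $\delta$-error scheme with $t$ tests. This gives $2\delta\ge\varepsilon-o(1)$, which is false for large $d$. ∎

**Corollary 1.** *If $\delta\to0$ sufficiently slowly as $d\to\infty$, then $R_\delta(d,m)=(1+o(1))\,d\Psi$, uniformly over $m\ge d^4$.*

## IV. Set-Systems with Large Distance

We now let $1\le\beta\le d$ and $m\ge2$ be arbitrary integers. All implied constants in this section are absolute. Put $\lambda=d/\beta$ and
$$\Phi=\frac{\lambda\ln m}{\ln(2\lambda)}+d\ln\Big(1+\frac{\ln m}\beta\Big).\tag{7}$$
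The decoder again starts from a rough estimate $F$. This time it returns the consistent edge nearest to $F$.

**Theorem 3.** *For every hypergraph with rank at most $d$ and at most $m$ edges, $O(\Phi+\lambda\ln(1/\delta))$ Bernoulli tests suffice to find, with probability at least $1-\delta$, an edge $S'$ with $|S'\triangle S|<\beta$. In particular, $R_\delta(d,m,\beta)=O(\Phi+\lambda\ln(1/\delta))$.*

**Proof:** If $\lambda\le3$ or $\ln m\le\beta$, then $\lambda\ln m=O(\Phi)$, and Claim 1 with $k=\beta$ suffices.

Otherwise let $k=\min\{\ln m,\beta\ln\lambda\}\ge\beta$. Apply Claim 1 with accuracy $k$ and error $\delta/3$, and let $F$ be a consistent edge. Independently, take a second family of
$$t=\Big\lceil128\lambda\Big(\beta\ln\frac{2e\ln m}\beta+\frac{\ln m}{\ln\lambda}+\ln\frac3\delta\Big)\Big\rceil$$
Bernoulli tests. Both families have size $O(\Phi+\lambda\ln(1/\delta))$. Among the edges $S'$ consistent with the second family, output one that minimizes $|S'\triangle F|$.

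Condition on the first family, and assume that $D=F\triangle S$ has size less than $k$. Let $j=\lceil\beta/2\rceil$. For a $j$-subset $J\subseteq D$, call a test *$J$-private* if its intersection with $F\cup S$ is a single vertex of $J$.

By (1), the expected number of $J$-private tests is at least $t/(16\lambda)$. By Chernoff's bound, there are fewer than $t/(32\lambda)$ with probability at most $e^{-t/(128\lambda)}$. The number of sets $J$ is at most $(ek/j)^j\le(2e\ln m/\beta)^\beta$. So, except with probability $\delta/3$, every $J$ has at least $t/(32\lambda)$ private tests. Condition on intersections of the tests with $F\cup S$ for which this holds.

It remains to exclude every edge $S'$ with $|S'\triangle S|\ge\beta$ and $|S'\triangle F|\le|D|$. Write $Q=S'\triangle S$. Since
$$|S'\triangle F|=|Q|+|D|-2|Q\cap D|,$$
we have $|Q\cap D|\ge|Q|/2\ge\beta/2$. Choose a $j$-subset $J\subseteq Q\cap D$.

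Let $Z=S'\setminus(F\cup S)$, so that $|Z|<k$. A $J$-private test that misses $Z$ meets $S\cup S'$ in exactly one vertex, which lies in $Q$. Such a test separates $S'$ from $S$. Each test meets $Z$ independently, with probability at most $k/(4d)\le\ln\lambda/(4\lambda)\le\lambda^{-1/2}$. Hence $S'$ is consistent with probability at most $\lambda^{-t/(64\lambda)}\le\delta/(3m)$. A union bound over $S'$ completes the proof. ∎

For the matching lower bound, we replace the subsets of optional vertices by the words of an error-correcting code. The core then hides too many coordinates for the word to be determined.

**Claim 3.** *There is an integer $x_0$ such that for all integers $x\ge x_0$, $\beta_0\ge1$ and $k\ge\ell:=x\beta_0$,*
$$R_{1/3}\big(3k,\ 100k^2x2^\ell,\ \beta_0\big)>\tfrac k4\log_2x.$$

**Proof:** Let $t=\lfloor\frac k4\log_2x\rfloor$ and $n=\lceil2k\sqrt x\rceil$. Gilbert's greedy construction gives a family $\mathcal G$ of subsets of $[\ell]$, with pairwise symmetric differences at least $2\beta_0$, such that $|\mathcal G|\ge2^\ell(ex/2)^{-2\beta_0}$.

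A random block now consists of a uniform $k$-subset $C\subseteq[n]$ and uniformly chosen distinct vertices $u_1,\dots,u_\ell\in[n]\setminus C$. Its sets are $C\cup\{u_i:i\in G\}$ for $G\in\mathcal G$.

Fix $t$ tests. Let $P\supseteq C$ be the set of vertices that lie in no test missing $C$. As $C$ varies, $P$ takes at most $2^t$ values. A fixed set of size at most $n/\sqrt x$ contains $C$ with probability at most $x^{-k/2}$. Therefore
$$\Pr[\,|P|\le n/\sqrt x\,]\le2^tx^{-k/2}\le x^{-k/4}.$$

If $|P|>n/\sqrt x$, then $|P\setminus C|\ge n/(2\sqrt x)$. The number $Y$ of vertices $u_i$ in $P$ is then hypergeometric, with mean at least $\beta_0\sqrt x/2$ and variance at most its mean. So $Y\ge\beta_0\sqrt x/4$, except with probability $8/\sqrt x$. In that event, for large $x_0$, the number of outcome vectors of the block is at most
$$2^{\ell-Y}\le|\mathcal G|\big((ex/2)^22^{-\sqrt x/4}\big)^{\beta_0}\le|\mathcal G|/10.$$

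Call a block *ambiguous* if it has at most $|\mathcal G|/10$ outcome vectors. For large $x_0$, a random block is ambiguous with probability at least $0.9$. Draw $M=100tn\le100k^2x$ independent blocks. By Hoeffding's inequality, fewer than $0.8M$ are ambiguous with probability at most $e^{-2tn}<2^{-tn}$. So for some choice of blocks, at least $0.8M$ are ambiguous for every family of $t$ tests.

Give each block $\beta_0$ new vertices of its own, and add them to all its sets. The resulting hypergraph has distance at least $\beta_0$, rank at most $3k$, and at most $M2^\ell$ edges. The new vertices are constant within a block, so testing them cannot increase its number of outcome vectors. Every family of $t$ tests, with any decoder, therefore errs on a uniform edge with probability at least $0.8\cdot0.9>1/3$. ∎

**Theorem 4.** *If $m\ge(d/\beta)^4$, then $R_{1/3}(d,m,\beta)=\Theta(\Phi)$.*

**Proof:** For the upper bound use Theorem 3, noting that $\lambda=O(\Phi)$.

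For the lower bound, let $\lambda_0$ be a large constant. If $\lambda\le\lambda_0$, then $\Phi=O(\ln m)$. A hypergraph of $m$ disjoint edges of size $\beta$ requires $2^t\ge2m/3$, which suffices. So assume $\lambda>\lambda_0$.

Replacing every vertex by $s$ copies multiplies both rank and distance by $s$. A test on the copies has the same outcome as the test on the original vertices that it touches. Thus
$$R_\delta(sd',m,s\beta')\ge R_\delta(d',m,\beta').\tag{8}$$
Theorem 2 for rank $\lfloor\lambda\rfloor$, together with (8) for $s=\beta$, gives the lower bound $\Omega(\lambda\ln m/\ln\lambda)$. This accounts for the first term of $\Phi$.

Put $y=\ln m/\beta$, so that the two terms of $\Phi$ are $dy/\ln(2\lambda)$ and $d\ln(1+y)$. If $y>\lambda$, the second is at most a constant times the first, and we are done. Otherwise choose
$$(x,\beta_0)=\begin{cases}(\lfloor y/10\rfloor,\ \beta)&\text{if }y\ge10x_0,\\(x_0,\ \lfloor\ln m/(10x_0)\rfloor)&\text{if }y<10x_0,\end{cases}\qquad k=\lfloor\lambda/6\rfloor\beta_0.$$
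For large $\lambda_0$ we have $1\le\beta_0\le\beta$ and $\ell=x\beta_0\le\min\{k,\frac1{10}\ln m\}$. Since $\lambda^2\le\sqrt m$, we also have
$$100k^2x2^\ell\le100\lambda^2\ell^22^\ell\le m.$$

Apply Claim 3, and then (8) with $s=\lceil\beta/\beta_0\rceil\le2\beta/\beta_0$. The resulting rank is at most $3ks\le d$, and the distance is at least $\beta$. Hence $R_{1/3}(d,m,\beta)>\frac k4\log_2x$. In the first case this is $\Omega(d\ln(1+y))$. In the second it is $\Omega(\lambda\ln m)=\Omega(dy)$, and $y\ge\ln(1+y)$. ∎

When $\ln m\le\beta$, we have $\Phi=\Theta(\frac d\beta\log m)$. In this part of the range of Theorem 4, the zero-error bound of [1] is optimal even among schemes that err with probability $1/3$.

## V. Concluding remarks

A small probability of error brings traditional non-adaptive group testing down to the information-theoretic bound. On general set-systems, a factor of order at least $d/\log d$ remains. We have determined the resulting number of tests asymptotically, and its order for every distance.

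Some lower bound on $m$ is needed in Theorems 2 and 4, since $m-1$ tests always suffice. We did not optimize the exponent $4$. The range of smaller $m$, the leading constant for $\beta>1$, and the exact dependence of the constant on a fixed $\delta$ remain open.
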